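\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}

\title{How Accurate Must Approximate Samples Be\\ for Exact Markov Chain Monte Carlo?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate sampler often returns draws but not their density. We ask whether its bias can be removed efficiently, given that the unnormalized posterior can be evaluated and that the sampler can be rerun with any initial segment of the $p$ coordinates held fixed. For approximate normalizing constants the answer is classical: Sinclair and Jerrum showed that errors as large as a polynomial factor can be removed in polynomial time. We prove that no such theorem holds for approximate samples. Suppose that every conditional law is reproduced within a factor $e^{\epsilon}$ at every point. In the worst case, any algorithm still needs $\exp(c\epsilon^2p^{1/3})$ queries to estimate one posterior probability within $\epsilon/5$, or the marginal likelihood within a factor $\exp(c\epsilon p^{1/3})$. The bound covers graph-accelerated Markov chains with fixed or growing graphs, reversible or not. In the other direction, we construct an exact Markov chain that mixes on every target at cost $p^{O(1)}\exp\{O(\epsilon^{5/4}p^{1/2})\}$. Hence an error $\epsilon=p^{-a}$ can be corrected at polynomial cost when $a\ge 2/5$, and cannot when $a<1/6$. Methods that use only one-step conditional probabilities require $a\ge1/2$.
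\end{abstract}

\noindent{\it Keywords:} Approximate Counting, Marginal Likelihood, Mixture Transition Kernel, Query Complexity, Self-reducibility.

\section{Introduction}

Markov chain Monte Carlo converges to the posterior but may do so slowly, while approximate samplers are fast but biased. If the density of the approximation is known, the two are easy to combine. A proposal within a factor $e^\epsilon$ of the target gives an independence Metropolis--Hastings chain whose error contracts by a factor $1-e^{-\epsilon}$ in each step, in any dimension \citep{mengersen}. Samplers assisted by normalizing flows rely on this kind of correction \citep{gabrie,grenioux}.

Many approximations have no computable density. Examples include implicit generative models, unadjusted diffusions and short runs of another chain. \cite{duan} proposed to use such a sampler as a black box. They join its draws into a graph, and mix a baseline kernel with Metropolis--Hastings jumps along the edges. They give a sufficient condition for a gain in conductance and a bound on the acceptance rate, and they ask about extensions to growing graphs, to chains without detailed balance, and to discrete parameters. Behind their proposal lies a basic question. If the approximate samples are good, is there always \emph{some} exact algorithm that can use them to converge quickly?

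The known answers concern structured targets. For mixtures of rapidly mixing components, \cite{koehler} generate new samples from a few exact ones, and \cite{lee} use a starting point in each mode. For well-conditioned log-concave targets, \cite{zou} show that the error of draws from an unknown approximation cannot be reduced within a certain query budget, which is subpolynomial in the dimension. For a general target, unconditional draws are plainly insufficient: the sizes of two sparse random sets cannot be compared until some draw repeats. The question becomes substantial once the sampler can be rerun on conditional posteriors, as a general-purpose method can.

This is the setting of self-reducibility. \cite{jvv} showed that accurate conditional samples yield accurate normalizing constants, and conversely. \cite{sj} then proved that approximate counting improves itself. If the conditional normalizing constants are known within any polynomial factor, then a random walk on the tree of partial assignments samples to arbitrary accuracy in polynomial time; see \cite{rohatgi} for a recent extension. For samplers, the two reductions together correct an error $\epsilon$ of order $1/p$, and the usual second-moment bound for sequential importance sampling \citep{knuth} extends this to $p^{-1/2}$, both up to logarithms. To our knowledge, it was not known whether a larger error, such as a fixed one percent, can be corrected.

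Our main result is that it cannot. For any fixed $\epsilon>0$ the task needs $\exp(cp^{1/3})$ queries, and it remains superpolynomial for $\epsilon=p^{-a}$ with $a<1/6$. Thus a sampler whose relative error tends to zero can be far less useful than a normalizing constant that is wrong by a factor $p^{100}$. We also show that importance sampling is not the limit. We construct a graph-accelerated chain that is exact for every approximate sampler, has polynomial cost when $\epsilon\le p^{-2/5}$, and has cost $\exp\{O(p^{1/2})\}$ when $\epsilon$ is constant. These guarantees need no assumption on the shape of the target.

\section{Method}

Let $\theta\in\Theta=\{0,1\}^p$ have posterior $\Pi(\theta)=W(\theta)/Z$. Here $W(\theta)>0$ is the product of likelihood and prior, and $Z$ is the unknown marginal likelihood. Remark \ref{rem:other} carries the lower bound over to continuous parameters. Throughout, $0<\epsilon\le1$, and $c,C$ are positive universal constants that may change between appearances.

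\subsection{Approximate Samples from Conditional Posteriors}

A \emph{prefix} is a binary string $v$ of length $|v|\le p$, and $u\succeq v$ means that $u$ extends $v$. The prefixes form a binary tree, whose root $o$ is the empty string and whose leaves are the points of $\Theta$. Define
\[
Z(v)=\sum_{\theta\succeq v}W(\theta),\qquad \Pi_v(\theta)=W(\theta)/Z(v)\quad(\theta\succeq v).
\]
An \emph{approximate sampler} takes a prefix $v$ and returns an independent draw from an unknown law $q_v$ on the leaves below $v$. We call it \emph{$\epsilon$-accurate} if
\begin{equation}\label{eq:acc}
e^{-\epsilon}\le q_v(\theta)/\Pi_v(\theta)\le e^{\epsilon}\qquad\text{for all $v$ and all }\theta\succeq v .
\end{equation}
For a prefix $u\succeq v$, we write $q_v(u)$ and $\Pi_v(u)$ for the probabilities of the leaves below $u$. Their ratio also obeys \eqref{eq:acc}.

A \emph{query} is one evaluation of $W$ or one call to the sampler. An algorithm knows $p$ and $\epsilon$, and may be randomized and adaptive. Its \emph{cost} is its expected number of queries, maximized over all targets and all $\epsilon$-accurate samplers.

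\subsection{Tree-accelerated Markov Chain Monte Carlo}

Following \cite{duan}, we take any baseline kernel $\mathcal K$ with invariant law $\Pi$, and run
\[
\mathcal R=w\mathcal Q+(1-w)\mathcal K,\qquad 0<w\le1 .
\]
Our jump $\mathcal Q$ uses the walk of \cite{sj} on the tree of prefixes. The edge between $v$ and its parent carries a weight $\hat Z(v)>0$. At a leaf, $\hat Z(\theta)=W(\theta)$. Elsewhere, $\hat Z(v)$ is an estimate of $Z(v)$, built from approximate samples as described in Section \ref{sec:weights}. Given a parameter $\lambda>1$, the jump from $\theta^t$ has three steps.
\begin{enumerate}
\item (Choose a length) Draw $J\in\{0,1,\ldots\}$ with $\pr(J\ge j)=(1-1/\lambda)^j$.
\item (Walk on the tree) Starting at the leaf $\theta^t$, make $J$ moves, each along an incident edge chosen with probability proportional to its weight. Compute each weight from fresh draws when it is first needed, and store it for the rest of the walk.
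\item (Return) If the walk ends at a leaf, take that leaf as $\theta^{t+1}$. Otherwise set $\theta^{t+1}=\theta^t$.
\end{enumerate}

\begin{theorem}\label{thm:balance}
For every approximate sampler, accurate or not, $\mathcal Q$ is reversible with respect to $\Pi$.
\end{theorem}

\begin{remark}
The stored weights may be kept between iterations, so that the known part of the tree grows with the chain. This only reveals an array that could have been drawn in advance. Conditioning on that array shows that a chain started from $\Pi$ remains stationary.
\end{remark}

\subsection{Choice of Edge Weights}\label{sec:weights}

Fix a prefix $v$. Divide the remaining coordinates into consecutive \emph{blocks} of $k$ coordinates, and group the blocks into consecutive \emph{segments} of $\ell$ blocks, where
\[
k=\lceil\epsilon^{5/4}p^{1/2}\rceil,\qquad \ell=\lceil1/\epsilon\rceil .
\]
The last block and the last segment may be shorter. We compute $\hat Z(v)$ as follows.
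\begin{enumerate}
\item (Draw a path) Toss a fair coin for each segment. On heads, fill the whole segment from one call at the current prefix. On tails, fill it one block at a time, with a new call at the current prefix for each block. Let $v=v_0,v_1,\ldots,v_n=\theta$ be the prefixes at the block boundaries.
\item (Score the path) Approximate
\begin{equation}\label{eq:score}
R=\log W(\theta)-\sum_{i=1}^n\log q_{v_{i-1}}(v_i)
\end{equation}
by replacing $q_{v_{i-1}}(v_i)$ with $(1+A_i)/M_2$, where $A_i$ counts how many of $M_2$ fresh draws from $q_{v_{i-1}}$ extend $v_i$.
\item (Aggregate) Average the scores of $M_1$ independent paths. Let $\log\hat Z(v)$ be the median of $M_3$ independent averages.
\end{enumerate}
The values of $M_1,M_2,M_3$ and $\lambda$ are given in the proof of Theorem \ref{thm:upper}.

If every coin showed tails, $R$ would be the log-weight of a sequential importance sampler, which underestimates $\log Z(v)$ by a Kullback--Leibler divergence. A segment filled by a single call is nearly an exact draw, and it overestimates by nearly the reverse divergence. Averaging such forward and reverse estimates is familiar in free-energy and marginal-likelihood computation \citep{hummer,grosse}. Here we average them within each segment. A segment is short enough for the two divergences to agree to leading order, and long enough that the sampler's own error is incurred only occasionally.

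\section{Theoretical Results}

We first bound the mixing time of the chain above, and then prove a lower bound for all algorithms. The proofs are in the appendix.

\subsection{Mixing Time for Arbitrary Targets}

\begin{theorem}\label{thm:upper}
Let $\Lambda=(2p)^C\exp(C\epsilon^{5/4}p^{1/2})$. For every target and every $\epsilon$-accurate sampler, one jump makes at most $\Lambda$ queries in expectation, and
\[
\mathcal Q(\theta,\theta')\ge\Pi(\theta')/\Lambda\qquad\text{for all }\theta,\theta'\in\Theta .
\]
Consequently $\|\mathcal R^t(\theta,\cdot)-\Pi\|_{\rm TV}\le(1-w/\Lambda)^t$ for every $\theta$ and $t$.
\end{theorem}

For $\epsilon\le p^{-2/5}$, both the cost of a jump and the mixing time are polynomial in $p$. The classical reductions use the sampler only to learn the conditional probabilities of the next coordinate. The following result shows that no method of that kind can achieve this.

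\begin{proposition}\label{prop:marg}
Suppose that, in place of a sampler, an algorithm is given $\Pi_v(v0)$ and $\Pi_v(v1)$ within a factor $e^\epsilon$, for every $v$ with $|v|<p$. To estimate $\Pi(\theta_1=1)$ within $\epsilon/15$ with probability $2/3$, it needs at least $c\exp(c\epsilon^2p)$ evaluations of $W$ in the worst case.
\end{proposition}

\subsection{A Lower Bound for All Algorithms}

We now state the main result. Computation between queries is unrestricted.

\begin{theorem}\label{thm:lower}
Suppose that $\epsilon^2p^{1/3}\ge C$, and let $N_*=\exp(c\epsilon^2p^{1/3})$. Consider an algorithm that meets one of the following guarantees for every target and every $\epsilon$-accurate sampler.
\begin{enumerate}
\item[(i)] If it estimates $\log Z$ within $c\epsilon p^{1/3}$ with probability $2/3$, its cost is at least $N_*$. This holds even if the unconditional draws are exact, $q_o=\Pi$.
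\item[(ii)] If it estimates $\Pi(\theta_1=1)$ within $\epsilon/5$ with probability $2/3$, its cost is at least $N_*$.
\item[(iii)] If it returns a draw whose law is within $\epsilon/5$ of $\Pi$ in total variation, its cost is at least $\epsilon^2N_*$.
\end{enumerate}
\end{theorem}

A single call to the sampler already has total variation error at most $\epsilon$. Part (iii) says that improving this guarantee fivefold costs $\exp(cp^{1/3})$ queries for fixed $\epsilon$, with $c$ depending on $\epsilon$. If the density of $q_o$ were known, a constant number of queries would suffice.

\begin{remark}
The theorem applies to every chain built from approximate samples and posterior evaluations. It does not matter how the graph is chosen, whether it grows, or whether detailed balance holds. In terms of conductance, suppose that a $\Pi$-reversible kernel makes $N$ queries per step in expectation and always has conductance at least $\psi$. By Cheeger's inequality \citep{sj}, its lazy version has spectral gap at least $\psi^2/4$. Since $\|q_o/\Pi-1\|_{L^2(\Pi)}\le2\epsilon$, the lazy chain started from $q_o$ has error at most $\epsilon/5$ after $\lceil7/\psi^2\rceil$ steps. Hence $1+8N/\psi^2\ge\epsilon^2N_*$.
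\end{remark}

\begin{remark}\label{rem:other}
Let $\phi$ be a smooth density supported in $(0,1)$, and consider the density on $\mathbb R^p$ proportional to $\sum_{\theta}W(\theta)\prod_i\phi(x_i-2\theta_i)$. Its value and all its derivatives at a point are determined by one value of $W$. An approximate draw given $x_1,\ldots,x_j$ needs one call to the discrete sampler. Therefore Theorem \ref{thm:lower} also holds for smooth densities, with the event $x_1>2$ in part (ii).
\end{remark}

\subsection{Idea of the Construction}

The average of $W$ below a prefix is a martingale along a uniformly random path. We may therefore regard it as the capital of a gambler who bets on successive coordinates. The initial capital is $2^{-p}Z$, and an evaluation of $W$ reveals the final capital on one path. We design a gambler whose final capital carries almost no information about the initial one.

The bets are hidden and widely spaced. The sampler ignores at most one of them and is otherwise exact. An algorithm can then pass a bet in essentially two ways. It can follow a draw from the sampler, which raises the expected log-capital, or it can choose for itself, which lowers it. An even mixture of the two keeps the log-capital nearly a martingale, and this is why Theorem \ref{thm:upper} holds.

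The cancellation fails at third order, however, and the gambler controls the sign of the remainder through the skewness of the bets. In each of many stages, a hidden coin tells the gambler either to aim for a fixed ceiling with right-skewed bets, or to aim for a fixed floor with left-skewed bets. Whatever mixture the algorithm uses, one of these plans has a favorable drift, and its success erases the incoming capital. A stop-loss rule keeps the range of the capital from growing geometrically. The algorithm can learn about the coin only by seeing through all later stages. Each stage therefore multiplies the number of evaluations that it needs.

\section{Discussion}

For a fixed accuracy, the worst-case cost of correcting an approximate sampler lies between $\exp(cp^{1/3})$ and $\exp(Cp^{1/2})$. The accuracy at which the cost becomes polynomial lies between $p^{-2/5}$ and $p^{-1/6}$, up to logarithms. We have not determined either exponent. The polynomial factor in Theorem \ref{thm:upper} has high degree, and we make no claim of practical efficiency.

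The lower bound concerns worst-case targets and conditioning in a fixed order, which is the setting of \cite{sj}. It leaves room for acceleration on structured posteriors, such as those in the experiments of \cite{duan}. It also leaves open whether a constant error can be corrected when the sampler accepts conditioning on arbitrary subsets of coordinates, or arbitrary exponential tilts. What it shows is that a guarantee for graph acceleration cannot follow from a constant accuracy in \eqref{eq:acc} alone.

\appendix
\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:balance}}

\begin{proof}
The weights are independent, and their laws do not depend on the walk. We may thus draw all of them first and condition on them. The transition matrix $P$ of the walk is reversible with respect to the probability $\mu$ that is proportional to the total weight of the edges at each vertex. The same holds for $G=\E P^J$. At a leaf, $\mu(\theta)\propto W(\theta)$. For distinct leaves, the jump has transition probability $G(\theta,\theta')$, and
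\[
W(\theta)G(\theta,\theta')=W(\theta')G(\theta',\theta).
\]
Averaging over the weights gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
\textbf{1) Bias of the score.} Put $\xi_i=\log\{\Pi_{v_{i-1}}(v_i)/q_{v_{i-1}}(v_i)\}$. Then $|\xi_i|\le\epsilon$, and \eqref{eq:score} gives $R-\log Z(v)=\sum_i\xi_i$.

Condition on the prefix at the start of a segment, and let $\xi$ be the sum of the $\xi_i$ in that segment. Write $\E_{\rm h}$ and $\E_{\rm t}$ for expectation under the heads and tails rules, and $\E_\Pi$ for expectation under the exact conditional posterior. The likelihood ratio of the exact law to the tails law is $e^\xi$.

Under the tails rule, $e^{\xi_i}$ has conditional mean one. By Jensen's inequality and Hoeffding's lemma, $\xi_i$ has conditional mean in $[-\epsilon^2/2,0]$. Applying Hoeffding's lemma again, and using $\ell\epsilon^2\le2\epsilon$, we get $\E_{\rm t}e^{x\xi}\le\exp\{\epsilon(x^2+|x|)\}$ for all real $x$. With $x=\pm2\epsilon^{-1/2}$, this yields
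\[
\E_{\rm t}\bigl(|\xi|^je^{|\xi|}\bigr)\le j!\,\epsilon^{j/2}\,\E_{\rm t}e^{2|\xi|/\sqrt\epsilon}\le C\epsilon^{j/2}\qquad(j=1,3).
\]
The trapezoid rule gives $|\xi(1+e^\xi)/2-(e^\xi-1)|\le|\xi|^3e^{|\xi|}/12$. Since $\E_{\rm t}e^\xi=1$, we obtain
\[
|\E_{\rm t}\xi+\E_\Pi\xi|\le C\epsilon^{3/2}.
\]
Also, by \eqref{eq:acc},
\[
|\E_{\rm h}\xi-\E_\Pi\xi|\le(e^\epsilon-1)\E_\Pi|\xi|\le C\epsilon^{3/2}.
\]
Each segment thus contributes a bias of at most $C\epsilon^{3/2}$. There are at most $\epsilon p/k+2$ segments, so
\[
|\E R-\log Z(v)|\le C(\epsilon^{5/2}p/k+1)\le C_1k
\]
for a universal constant $C_1$.

\textbf{2) Accuracy of the weights.} Take
\[
M_1=20p^2,\qquad\delta=(420M_1p\,2^k)^{-1},\qquad M_2=320M_1p^3/\delta,\qquad M_3=6p+1 .
\]
Since $|R-\log Z(v)|\le p$, Chebyshev's inequality puts the average of $M_1$ exact scores within $1$ of $\E R$, except with probability $1/20$.

Under either rule, the conditional law of the next block is at most $e^{3\epsilon}\le21$ times its law under $q_{v_{i-1}}$. There are at most $M_1p$ blocks, each with at most $2^k$ possible values. Hence all the probabilities $q_{v_{i-1}}(v_i)$ are at least $\delta$, except with probability $1/20$.

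On that event, Chebyshev's inequality and a union bound show that every $A_i/M_2$ has relative error at most $1/(4p)$, except with probability $1/20$. Adding $1/M_2$ raises this to at most $1/(2p)$, so each approximate score is within $1$ of the exact score.

One average is therefore within $C_1k+2$ of $\log Z(v)$ with probability at least $0.85$. By Hoeffding's inequality, the median fails with probability at most $2^{-p-1}$. Put $\Gamma=\exp(C_1k+2)$. There are fewer than $2^p$ internal vertices, so with probability at least $1/2$,
\begin{equation}\label{eq:good}
\Gamma^{-1}\le\hat Z(v)/Z(v)\le\Gamma\qquad\text{for all }v\ne o .
\end{equation}

\textbf{3) Minorization.} Assume \eqref{eq:good} and take $\lambda=4p^2\Gamma^2$. On a weighted tree, the expected time to move from $v$ to its parent is $2\sum_{u\succeq v}\hat Z(u)/\hat Z(v)-1$ \citep[Chapter 5]{aldous}. This is at most $2p\Gamma^2$, because $\sum_{u\succeq v}Z(u)\le pZ(v)$. The hitting time $H$ of the root thus has mean at most $\lambda/2$ from any vertex $x$, and
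\[
\alpha(x):=\pr_x(J\ge H)\ge1-\E_xH/\lambda\ge1/2 .
\]
Since $J$ is memoryless, $G(x,o)=\alpha(x)G(o,o)$ and $G(x,x')\ge\alpha(x)G(o,x')$. The first identity implies $G(o,o)\ge\sum_x\mu(x)G(x,o)=\mu(o)$. By reversibility,
\[
G(x,x')\ge\alpha(x)\frac{\mu(x')}{\mu(o)}\alpha(x')G(o,o)\ge\frac{\mu(x')}4 .
\]
At a leaf, $\mu(\theta')=W(\theta')/\{2\sum_{v\ne o}\hat Z(v)\}\ge\Pi(\theta')/(2p\Gamma)$. Averaging over the weights gives $\mathcal Q(\theta,\theta')\ge\Pi(\theta')/(16p\Gamma)$.

A jump has fewer than $\lambda$ moves in expectation. Each move needs at most three weights, and each weight needs $O(M_1M_2M_3p)$ queries. This proves the cost bound. The bound on $\mathcal R^t$ follows from the minorization by Doeblin's argument.
\end{proof}

\subsection{Proof of Proposition \ref{prop:marg}}

\begin{proof}
Let $n=\lceil2/\epsilon\rceil\le3/\epsilon$. We assign an integer $X(v)\ge n$ to each nonempty prefix and set $W(\theta)=X(\theta)$. The children of the root receive $n$ and $n+1$, in one of the two possible orders. If $X(v)=n$, both children of $v$ receive $n$. Otherwise they receive $X(v)\pm\lfloor X(v)/n\rfloor$ in an independent random order; both values are at least $n$.

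Since $X(v)$ is the average over its children, $Z(v)=2^{p-|v|}X(v)$. Every one-step conditional probability is within a factor $e^\epsilon$ of $1/2$, and we report $1/2$ throughout. The two orders at the root give $\Pi(\theta_1=1)=1/2\pm1/(4n+2)$, so an estimate within $\epsilon/15$ distinguishes them.

Along a fixed path, $Y=X-n$ is multiplied at each step by $1\pm a$ with equal probabilities, where $a\ge1/(2n)$ while $Y>0$. As $(\sqrt{1+a}+\sqrt{1-a})/2\le1-a^2/8$ and $Y$ is an integer,
\[
\pr\{W(\theta)\ne n\}\le\E\,Y(\theta)^{1/2}\le\exp\{-(p-1)/(32n^2)\}.
\]
Compare the algorithm with the run in which every evaluation returns $n$. The queries of that run are independent of the random orders. By a union bound, the laws of the first $N$ answers in the two cases differ by at most $2N\exp\{-(p-1)/(32n^2)\}$ in total variation. Distinguishing the cases requires this to be bounded away from zero.
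\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Set
\[
n=\lceil20/\epsilon\rceil,\qquad \eta=1/n,\qquad r=4\eta,\qquad m=\lfloor p^{1/3}/(64n^2)\rfloor,
\]
\[
D=8mn^2,\qquad T=256Dn^2,\qquad b_j=(D+j)r\quad(0\le j\le D).
\]
The hypothesis ensures that $m$ exceeds any fixed constant, that $m\ge c\epsilon^2p^{1/3}$, and that $b_0=32mn\ge c\epsilon p^{1/3}$.

\medskip\noindent\textbf{1) The target and the sampler.}
Read the coordinates in pairs, as \emph{letters} from an alphabet of size four. After the first letter come $D$ \emph{stages}. Each stage has $T$ \emph{rounds}, and each round consists of $m$ \emph{idle} letters followed by one \emph{active} letter. This uses $2\{1+DT(m+1)\}\le2^{17}m^3n^6\le p$ coordinates. Any remaining coordinates are idle.

A prefix at which a stage begins is a \emph{gate}. Its \emph{exits} are its extensions to the end of that stage. We draw the following hidden variables independently and uniformly:
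\begin{itemize}
\item a sign $\sigma_u\in\{-1,1\}$ and a starting round $\tau_u\in\{1,\ldots,T\}$ for each gate $u$;
\item a letter $s_v$ for each prefix $v$ that is immediately followed by an active letter.
\end{itemize}

Call $z\in[-b_0,b_0]^4$ \emph{admissible} if its entries differ by at most $\epsilon$. Given such a $z$, we define the log-capital $g$ on prefixes, one letter at a time. For the first letter $a$, put $g(a)=z_a$. Idle coordinates leave $g$ unchanged. If an active letter $a$ follows $v$, put
\[
g(va)=g(v)+\begin{cases}\log(1+3h_v),&a=s_v,\\ \log(1-h_v),&a\ne s_v.\end{cases}
\]
We call the first case a \emph{win}. If $v$ lies in round $t$ of stage $j$, below the gate $u$, the \emph{stake} $h_v$ is
\begin{equation}\label{eq:stake}
h_v=\begin{cases}
0,&\text{if }t<\tau_u\text{ or }\sigma_u\{g(v)-g(u)\}<0,\\[2pt]
\sigma_u\min\bigl\{\eta,\ \tfrac13\bigl|e^{\sigma_ub_j-g(v)}-1\bigr|\bigr\},&\text{otherwise.}
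\end{cases}
\end{equation}

Each round changes $g$ by at most $r$. Only a win moves $g$ toward the goal $\sigma_ub_j$, and it never passes the goal. If the minimum in \eqref{eq:stake} is attained by its second term, a win lands exactly on the goal, as in bold play \citep{dubins}. Betting stops for the rest of the stage once $g$ reaches the goal or falls behind its value at the gate. By induction, $|g|\le b_j$ throughout stage $j$.

Set $W(\theta)=e^{g(\theta)}$. Since $e^{g(v)}$ is the average of the four values $e^{g(va)}$,
\begin{equation}\label{eq:Z}
Z(v)=2^{p-|v|}e^{g(v)},\qquad \Pi_v(va)=\tfrac14e^{g(va)-g(v)}
\end{equation}
for nonempty prefixes $v$ made of whole letters.

On input $v$, the sampler first completes the current letter, if $v$ ends inside one, and appends $m$ more letters. It does so uniformly at random, stopping early if it reaches a leaf. We call this the \emph{uniform part} of the call. It then draws the remaining coordinates from their exact conditional law. The uniform part meets at most one letter that is not idle. The four values of $g$ after such a letter differ by at most $\epsilon$, because $2r\le\epsilon$ and $z$ is admissible. Hence the sampler is $\epsilon$-accurate. If the entries of $z$ are equal, then $q_o=\Pi$.

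Fix a deterministic algorithm that makes at most $N$ queries. Its \emph{transcript} is the list of queries and answers. Let $\mathcal L_z$ be the law of the transcript, averaged over the hidden variables. In steps 2--5 we show that, for all admissible $z$ and $z'$,
\begin{equation}\label{eq:main}
\|\mathcal L_z-\mathcal L_{z'}\|_{\rm TV}\le2N^24^{-m}+Ne^{-m/320}.
\end{equation}
The same bound then holds for randomized algorithms, by conditioning on their random bits.

\medskip\noindent\textbf{2) Replacing the draws by uniform strings.}
Call a prefix \emph{explored} if some string evaluated or returned so far extends it. We may draw the hidden variables at a prefix when it is first explored, working from the root toward the leaves. A call \emph{collides} if its uniform part ends at an explored prefix that is not a leaf. At most $N$ prefixes of each length are explored, so the probability of any collision is at most $N^24^{-m}$.

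Suppose that a call does not collide. Then all hidden variables at or below the end of its uniform part are still undrawn. Consider a prefix $v$ on the rest of its path that is followed by an active letter. The stake $h_v$ is determined before $s_v$ is drawn. By \eqref{eq:Z}, the pair formed by $s_v$ and the next letter $a$ has conditional law
\[
\pr(s_v=s,\ a)=\begin{cases}(1+3h_v)/16,&s=a,\\ (1-h_v)/16,&s\ne a.\end{cases}
\]
This law is symmetric, so we may draw $a$ uniformly first and $s_v$ afterward.

Accordingly, define the \emph{planted experiment} as follows. Every call returns a uniformly random completion. Suppose that $v$ is newly explored by the call, lies at or beyond the end of its uniform part, and is followed by the active letter $a$. Then $v$ receives the \emph{mark} $a$. Its hidden letter $s_v$ equals the mark with probability $(1+3h_v)/4$, and equals each other letter with probability $(1-h_v)/4$. All other hidden variables are uniform.

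The real and planted experiments can be coupled to agree until the first collision. Their transcript laws therefore differ by at most $N^24^{-m}$. It remains to bound the distance between the planted laws for $z$ and $z'$ by $Ne^{-m/320}$.

The marks are determined by the transcript, and they never change once a prefix has been explored. For fixed marks, let $P_u(\cdot\mid x)$ be the joint law of the values of $g$ at any given exits of the gate $u$, when $g(u)=x$ and the hidden variables of that stage are drawn by the planted rule. This law depends only on $x$ and on the paths to those exits with their marks. The probability of a transcript is the probability of its uniform completions, multiplied by
\begin{equation}\label{eq:factor}
\sum\ \prod_u P_u\{\text{values at the relevant exits of }u\mid g(u)\}.
\end{equation}
Here the relevant gates and exits are those on the paths to evaluated leaves. The sum is over their values, subject to agreement with $z$ and with the observed values of $W$.

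\medskip\noindent\textbf{3) Each stage can erase its input.}

\begin{lemma}\label{lem:erase}
Let $u$ be a gate of stage $j$, let $u'$ be one of its exits, and let $\rho=1/(1280n^2)$. There is a sign $\sigma$, depending only on the path from $u$ to $u'$ and its marks, such that
\[
P_u\{g(u')=\sigma b_j\mid x\}\ge\rho\qquad\text{for all }|x|\le b_{j-1}.
\]
\end{lemma}

\begin{proof}
Put $f_t=0$ if the prefix before the active letter of round $t$ is unmarked. Otherwise put $f_t=1$ if the path follows the mark, and $f_t=-1/3$ if it does not. With stake $h$, round $t$ is a win with conditional probability $(1+3f_th)/4$. We realize this event as $U_t\le(1+3f_th)/4$, with independent uniform variables $U_t$. Choose $\sigma$ so that
\begin{equation}\label{eq:sign}
\sigma\sum_{t=1}^T(f_t-1/2)\ge0 .
\end{equation}

Let $X_t$ be the change in $\sigma g$ that $U_t$ would produce under the full stake $h=\sigma\eta$, and let $S_t=X_1+\cdots+X_t$. The $X_t$ are independent of each other and of $(\sigma_u,\tau_u)$, and $|X_t|\le r$. With $\varphi(y)=(1+y/2)\log(1+y)-y$,
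\[
\E X_t=\frac\sigma4\{\varphi(3h)+3\varphi(-h)\}+\sigma\Bigl(f_t-\frac12\Bigr)\frac{3h}4\log\frac{1+3h}{1-h}.
\]
The factor $h\log\{(1+3h)/(1-h)\}$ is positive, so the second terms have a nonnegative sum by \eqref{eq:sign}. The Taylor series of $\varphi$ starts with $y^3/12$, and all its coefficients are at most $1/12$ in absolute value. Hence $|\varphi(y)-y^3/12|\le y^4/6$ for $|y|\le1/2$, and the first term is at least $\eta^3/2-7\eta^4/2\ge\eta^3/4$. It follows that $\E S_T\ge T\eta^3/4=16Dr$. By Chebyshev's inequality,
\[
\pr(S_T<8Dr)\le\frac{Tr^2}{(8Dr)^2}=\frac1{2m}\le\frac12 .
\]

Suppose that $S_T\ge8Dr$. We count favorable starting rounds by a last-passage argument, as in the ballot problem \citep{dvoretzky}. For $i=0,\ldots,4D-1$, let $t_i$ be the last $t\in\{0,\ldots,T\}$ with $S_t\le ir$. Then $t_i<T$ and $S_{t_i}\in(ir-r,\,ir]$, so the $t_i$ are distinct. Moreover,
\begin{equation}\label{eq:ladder}
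S_t\ge S_{t_i}\quad(t\ge t_i),\qquad S_T-S_{t_i}>4Dr=2b_D .
\end{equation}
Consider the event that $\sigma_u=\sigma$, $S_T\ge8Dr$, and $\tau_u=t_i+1$ for some $i$. Its probability is at least $(1/2)(1/2)(4D/T)=1/(256n^2)$.

Call a round \emph{decisive} if the second case of \eqref{eq:stake} applies and the minimum is attained by its second term. On the event just defined, $\sigma\{g-g(u)\}$ equals $S_t-S_{t_i}$ after each round $t\ge t_i$, until a decisive round occurs. Indeed, the first part of \eqref{eq:ladder} keeps the stop-loss rule from applying. By the second part, this cannot continue through round $T$, since $|g|\le b_D$. Thus, with probability at least $1/(256n^2)$, we have $\sigma_u=\sigma$ and some round is decisive.

The event that $\sigma_u=\sigma$ and round $t$ is the first decisive round is determined by $\sigma_u,\tau_u,U_1,\ldots,U_{t-1}$. Given this event, round $t$ is a win with probability at least $(1-3\eta)/4\ge1/5$. After that win, $g$ equals $\sigma b_j$ for the rest of the stage.
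\end{proof}

\medskip\noindent\textbf{4) Evaluating the target backward.}
We now generate the planted experiment in another order. The device is the splitting of \cite{nummelin}, used backward as in coupling from the past \citep{propp}.

To answer an evaluation, we request the value of $g$ at the corresponding exit from its gate in stage $D$. Values are stored, so no exit is requested twice. A gate $u$ may \emph{fetch} its input $x=g(u)$. A gate of stage $j>1$ does so by requesting it from the preceding gate, and a gate of stage 1 reads it from $z$. A gate of stage $j$ handles requests as follows.
\begin{itemize}
\item On its first request, it takes the sign $\sigma$ given by Lemma \ref{lem:erase} and tosses a fresh coin with probability $\rho$ of heads. On heads, it answers $\sigma b_j$ without fetching. On tails, it fetches $x$ and answers from the law $\{P_u(\cdot\mid x)-\rho\,\delta_{\sigma b_j}\}/(1-\rho)$, where $\delta_{\sigma b_j}$ is a point mass.
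\item On a later request, it fetches $x$ if it has not yet done so. It then answers from $P_u(\cdot\mid x)$, conditioned on its earlier answers.
\end{itemize}
These laws are well defined by Lemma \ref{lem:erase}.

We check that the transcript has the planted law. After the algorithm halts, make every gate that has received a request fetch its input, if it has not already done so. Do this in a fixed order, from stage $D$ back to stage 1, with the same rules for answering. This assigns values to exactly the gates and exits in \eqref{eq:factor}.

Fix the transcript, all these values, and all the coins. The probability of this record is the probability of the uniform completions, times one factor for each gate. If the gate has input $x$ and answers $y_1,y_2,\ldots$, in that order, its factor is
\[
P_u(y_2,y_3,\ldots\mid y_1,x)\times
\begin{cases}\rho\,1(y_1=\sigma b_j)&\text{on heads},\\
P_u(y_1\mid x)-\rho\,1(y_1=\sigma b_j)&\text{on tails}.\end{cases}
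\]
The sum over its coin is $P_u(y_1,y_2,\ldots\mid x)$, which does not depend on the order of the requests. That order is determined by the transcript and by the coins of later stages. We may therefore sum out the coins of stage 1, then those of stage 2, and so on. At each point, the coins being summed affect only their own factors. Summing finally over the values gives \eqref{eq:factor}, as required.

\medskip\noindent\textbf{5) Counting the fetches.}
From now on, count only events that occur before the algorithm halts. Let $N_j$ be the number of gates of stage $j$ that fetch, and let $N_{D+1}\le N$ be the number of requests to stage $D$. Then stage $j$ receives $N_{j+1}$ requests. Let $F_j$ of them be first requests, so that $F_j\ge N_j$.

Each fetch is caused either by tails on a first request or by a later request. Since the coins are fresh, the expected number of tails in stage $j$ is $(1-\rho)\E F_j$. Hence
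\[
\E N_j\le(1-\rho)\E F_j+\E(N_{j+1}-F_j)\le\E N_{j+1}-\rho\,\E N_j .
\]
Iterating over the stages gives
\[
\pr(N_1\ge1)\le N(1+\rho)^{-D}\le Ne^{-\rho D/2}=Ne^{-m/320}.
\]
The simulation does not use $z$ until a gate of stage 1 fetches. Running it for $z$ and $z'$ with the same randomness therefore gives the same transcript, except with this probability. Together with step 2, this proves \eqref{eq:main}.

\medskip\noindent\textbf{6) Conclusion.}
Suppose that an algorithm of cost $N_0$ distinguishes $z$ from $z'$, with success probability at least $2/3$ in each case. Stop it if it attempts more than $N=20N_0$ queries. By Markov's inequality it still succeeds with probability above $0.6$, so the left side of \eqref{eq:main} exceeds $0.2$. The right side is below $0.2$ when $N\le e^{m/320}/10$. Therefore
\[
N_0\ge e^{m/320}/200 .
\]

For (i), take $z=b_0(1,1,1,1)$ and $z'=-z$. Then $q_o=\Pi$ in both cases, and by \eqref{eq:Z} the two values of $\log Z$ are $p\log2\pm b_0$. An estimate with error below $b_0$ distinguishes them.

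For (ii), take $z_a=\epsilon a_1$ and $z'=-z$, where $a_1$ is the first bit of the letter $a$. Then
\[
\Pi(\theta_1=1)=\tfrac12\pm\tfrac12\tanh(\epsilon/2),\qquad \tfrac12\tanh(\epsilon/2)\ge0.23\,\epsilon .
\]
An estimate within $\epsilon/5$ distinguishes the two cases.

For (iii), use the same pair. The first coordinate of the output has mean at least $1/2+0.03\epsilon$ in one case, and at most $1/2-0.03\epsilon$ in the other. A majority vote over $C\epsilon^{-2}$ independent runs distinguishes them.

Since $m\ge c\epsilon^2p^{1/3}$ is large, the constant factors can be absorbed by decreasing $c$. \qed

\end{document}
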